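\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbf{T}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}_{N,\beta}}
\newcommand{\emp}{\mathrm{emp}_{N}}
\newcommand{\Fl}{\mathrm{Fluct}}
\newcommand{\ent}{\mathrm{ent}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\title{Non-Gaussian fluctuations in Gibbs measures\\ of general interacting particle systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that there is no central limit theorem covering general positive definite interactions of $N$ particles on the torus. Take no confining potential, let $G$ be the Riesz kernel with Fourier coefficients $|m|^{-\gamma}$, $0<\gamma<d$, and fix inverse temperatures and scales with $N^{-\gamma/d}+\log N/(N\beta_N)\ll a_N\ll1$. Consider perturbations of $G$ whose Fourier coefficients are summable, are $o(|m|^{-\gamma})$, and are at most half those of $G$. For a Baire-generic such perturbation, \emph{every} law invariant under translations and reflection is a subsequential limit of the fluctuation field divided by $a_N$.

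If also $1<\gamma\le2$, we construct kernels that are admissible in the sense of Padilla-Garza and for which a smooth linear statistic has non-Gaussian fluctuations of order $N^{-\gamma/d}$. This holds for all $\beta\gtrsim N^{\gamma/d-1}$ and a set of $N$ of positive lower density. We prove a matching upper bound. It follows from an estimate on the Laplace transform that needs a bounded equilibrium density and a condition on the test function, but no regularity of the kernel.
\end{abstract}

\section{Introduction and motivation}

Let $\T=\mathbf R^d/\mathbf Z^d$. Given an interaction kernel $g$, a lower semicontinuous and integrable potential $V$, and $\beta>0$, consider the Hamiltonian and the Gibbs measure
\begin{equation}
\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),\qquad
\mathrm d\PP=\frac{1}{Z_{N,\beta}}e^{-\beta\mathcal H_N(X_N)}\dd X_N,
\end{equation}
where $X_N=(x_1,\dots,x_N)\in(\T)^N$. The inverse temperature may depend on $N$, and we set $\theta=N\beta$.

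If $g$ is positive definite, the mean-field energy is convex. Under mild hypotheses the empirical measure $\emp=\frac1N\sum_i\delta_{x_i}$ then approaches the equilibrium measure, or its thermal counterpart \cite{CGZ,GZ}. Expanding the energy to second order suggests that, for large $\theta$, the deviation is a Gaussian field of size $1/(N\sqrt\beta)$ whose covariance is proportional to the inverse of $g$. Central limit theorems (CLTs) of this kind hold for logarithmic gases in dimensions one and two \cite{Joh,LS,BBNY}.

Padilla-Garza \cite{PG} introduced a class of \emph{admissible} kernels, with $\widehat g(m)\lesssim|m|^{-\gamma}$, and proved concentration for them at a scale that is at best $N^{-\gamma/(2d)}$. The first open problem in \cite[Section 3]{PG} asks for the true order of the fluctuations for general interactions, dimensions and temperatures, and for the mean and variance of their Gaussian limit.

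We show that there need not be a Gaussian limit. For $\gamma<d$, $V=0$ and $\beta\gtrsim N^{\gamma/d-1}$, smooth statistics fluctuate by $O(N^{-\gamma/d})$ for every admissible kernel. When $1<\gamma\le2$, this order is attained along a subsequence, with a non-Gaussian law, by admissible kernels arbitrarily close to the Riesz or Coulomb kernel. Our main result concerns generic perturbations of the Riesz kernel, which need not be admissible, and larger scales. It says that symmetry is then the only restriction on the subsequential limits of the fluctuation field.

The mechanism is a freezing transition that the mean-field energy does not detect. We add to the Riesz kernel a small, rapidly oscillating term, so that the particles collectively create an array of narrow wells and settle in it. This is compatible with positive definiteness, since each well holds at most one particle and self-interactions are absent from $\mathcal H_N$. We arrange for the depth of the wells to follow a prescribed macroscopic profile, up to a random isometry. The gas compensates for the varying depth by a small change of density, and this change dominates the Gaussian fluctuations. By tuning several profiles to phase coexistence, we obtain arbitrary mixtures.

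Throughout, we identify measures with their densities, $|x|$ is the distance to $0$ in $\T$, and $\E$ is expectation under $\PP$.

\section{Main results}

\begin{definition}\label{def:adm}
A kernel $g$ is \emph{positive definite} if it is even, integrable, bounded below, and $\widehat g(m)\ge0$ for $m\neq0$. Since additive constants do not affect $\PP$, we normalize $\widehat g(0)=0$. Following \cite{PG}, we call $g$ \emph{admissible} with exponent $\gamma>0$ if moreover:
\begin{itemize}
\item[1.] $c|m|^{-\gamma'}\le\widehat g(m)\le C|m|^{-\gamma}$ for $m\ne0$ and some $c,C,\gamma'>0$.
\item[2.] The function $p_g(x,t):=1+\sum_{m\ne0}e^{-t/\widehat g(m)}e^{2\pi im\cdot x}$ is bounded below, uniformly for small $t>0$.
\item[3.] $|g(x)|\le C|x|^{-s}$ and $|\nabla g(x)|\le C|x|^{-s-1}$ for some $s\in(0,d)$.
\end{itemize}
\end{definition}

\begin{definition}
A bounded probability density $\mu$ is an \emph{equilibrium measure} if, for some constant $c$, we have $V+2g*\mu\ge c$ a.e., with equality $\mu$-a.e. It is a \emph{thermal equilibrium measure} if $\mu\propto e^{-\theta(V+2g*\mu)}$. In either case we write
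\[
\Fl[f]:=\int f\dd(\emp-\mu).
\]
When $V=0$ we take $\mu=1$. For $N\ge2$, the \emph{next-order minimal energy} is
\[
\varepsilon_N:=-\operatorname*{ess\,inf}_{X_N}\frac1{N(N-1)}\sum_{i\ne j}g(x_i-x_j).
\]
\end{definition}

We begin with the upper bound.

\begin{theorem}[Laplace transform and concentration]\label{teo:upper}
Let $g$ be positive definite, $N\ge2$ and $\beta>0$. Let $\mu$ be an equilibrium or thermal equilibrium measure with bounded density. Let $f=g*\varphi$, where $\int\varphi=0$ and $|\varphi|\le\mu$. Set
\[
\sigma^2:=\int f\varphi,\qquad \eta_N:=20\|\mu\|_\infty^2\Big(\varepsilon_N+\frac1\theta\Big).
\]
Then, for $|r|\le1$,
\begin{equation}\label{eq:laplace}
\Big|\frac1{N^2\beta}\log\E e^{N^2\beta r\,\Fl[f]}-\frac{r^2\sigma^2}4\Big|\le|r|\,\eta_N .
\end{equation}
Consequently $\E e^{|\Fl[f]|/\eta_N}\le2e^2$, and for $0<t\le\sigma^2/2$,
\begin{equation}\label{eq:tail}
\PP\big(|\Fl[f]|\ge\eta_N+t\big)\le2\exp\big(-N^2\beta t^2/\sigma^2\big).
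\end{equation}
\end{theorem}

We prove this in Section \ref{sec:upper}.

\begin{remark}\label{rem:rate}
By Lemma \ref{lem:energy}, $\varepsilon_N\le CN^{-\gamma/d}$ if $g$ satisfies conditions 1 and 2 with $\gamma<d$. The fluctuations in Theorem \ref{teo:upper} are then $O(N^{-\gamma/d})$ whenever $\beta\gtrsim N^{\gamma/d-1}$ and $\|\mu\|_\infty$ stays bounded. This is the square of the rate in \cite{PG}. If $V=0$, every smooth $f$ is covered, after subtracting its mean and multiplying by a constant.
\end{remark}

From now on $G$ denotes the periodic kernel with $\widehat G(0)=0$ and
\[
\widehat G(m)=|m|^{-\gamma}\quad(m\ne0),\qquad 0<\gamma\le d.
\]
It is a Riesz kernel for $\gamma<d$, the logarithmic kernel for $\gamma=d$, and the Coulomb kernel for $\gamma=2$. The \emph{arcsine law} is the law of $\cos2\pi\xi$ with $\xi$ uniform on $[0,1]$.

\begin{theorem}[Failure of the CLT]\label{teo:fail}
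Let $V=0$, $f(x)=\cos(2\pi e_1\cdot x)$ and $\epsilon\in(0,\frac12)$. In each of the two cases below there are an infinite set $\mathcal N\subset\mathbf N$ and a continuous, even, mean-zero $w$ with $|\widehat w(m)|\le\epsilon|m|^{-\gamma}$, such that the following holds for $g=G+w$. For all $N\in\mathcal N$ and all $\beta$ in the stated range, the law of $\Fl[f]/a_N$ is within L\'evy distance $\epsilon$ of the arcsine law.
\begin{itemize}
\item[a)] $\gamma\le2$, $\gamma<d$, and $\beta\ge\Gamma N^{\gamma/d-1}$, where $\Gamma>0$ is any constant fixed in advance. Here $a_N\asymp N^{-\gamma/d}$, the set $\mathcal N$ has positive lower density, and $\sum_m|m|^\alpha|\widehat w(m)|<\infty$ for all $\alpha<\gamma$. The kernel $g$ satisfies conditions 1 and 2 of Definition \ref{def:adm}, and it is admissible if $\gamma>1$.
\item[b)] $\gamma=d\le2$ and $\beta\ge\beta_0(\epsilon)$. Here $a_N$ is any sequence fixed in advance with $\frac{\log N}N\ll a_N\ll1$.
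\end{itemize}
\end{theorem}

\begin{remark}
The Gaussian laws, together with the Dirac masses, form a weakly closed set that does not contain the arcsine law. Hence for small $\epsilon$, no centering and scaling makes $\Fl[f]$ converge to a standard Gaussian along any subsequence of $\mathcal N$. In case a), Remark \ref{rem:rate} also gives
\[
\operatorname{Var}\Fl[f]\asymp N^{-2\gamma/d}\qquad(N\in\mathcal N),
\]
so the order in Theorem \ref{teo:upper} cannot be improved. For example, if $d=3$, $\gamma=2$ and $\beta=N^{-1/3}$, then $\sum_if(x_i)$ fluctuates by $N^{1/3}$, whereas the Gaussian prediction is $N^{1/6}$.
\end{remark}

We now determine which limits are possible.

\begin{definition}
Let $\mathcal S$ be the space of complex sequences $(c_m)_{m\in\mathbf Z^d\setminus\{0\}}$ with $c_{-m}=\overline{c_m}$, with the product topology. A real mean-zero distribution on $\T$ is identified with its Fourier coefficients. The isometries $x\mapsto\pm x+\xi$ act on $\mathcal S$, and $\mathcal I$ denotes the set of probability measures on $\mathcal S$ invariant under them.

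Let $\mathcal W$ be the set of real, even, mean-zero functions $w$ with absolutely convergent Fourier series such that
\[
|\widehat w(m)|\le\tfrac12|m|^{-\gamma},\qquad \lim_{|m|\to\infty}|m|^\gamma\widehat w(m)=0 .
\]
It is complete for the norm $\|w\|:=\sum_m|\widehat w(m)|+\sup_m|m|^\gamma|\widehat w(m)|$.
\end{definition}

Convergence in law in $\mathcal S$ means joint convergence of the integrals of trigonometric polynomials. For $w\in\mathcal W$, the kernel $G+w$ is positive definite, and it has the same singularity and the same Fourier asymptotics as $G$.

\begin{theorem}[All invariant laws occur]\label{teo:all}
Let $V=0$, and fix positive sequences $\beta=\beta_N$ and $a_N\to0$. Assume one of the following:
\begin{itemize}
\item[a)] $\gamma<d$ and $a_N\gg N^{-\gamma/d}+\frac{\log N}{N\beta}$.
\item[b)] $\gamma=d\le2$, $\beta\to\infty$ and $a_N\gg\frac{\log N}N$.
\end{itemize}
Then there is a dense $G_\delta$ subset of $\mathcal W$ such that, for every $w$ in it and $g=G+w$, the set of subsequential limits in law of
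\[
\frac{\emp-1}{a_N}
\]
is exactly $\mathcal I$.
\end{theorem}

Theorems \ref{teo:fail} and \ref{teo:all} are proved in Section \ref{sec:laws}.

\begin{remark}
In case a), a suitable $a_N$ exists as soon as $\beta\gg\log N/N$. A single kernel then produces, along subsequences, white noise, the Gaussian free field, heavy-tailed fields, and any fixed profile moved by a uniformly random isometry. By convergence of types, no nonconstant trigonometric linear statistic has a nondegenerate limit law along the full sequence, whatever the normalization. These kernels are not admissible with exponent $\gamma$, by Theorem \ref{teo:upper} and Lemma \ref{lem:energy}.
\end{remark}

\section{Further work}

\begin{itemize}
\item[1.] We do not decide whether the CLT holds for the unperturbed Coulomb kernel in dimension $d\ge3$. Our perturbations have limited regularity. Is there a counterexample that satisfies the same derivative bounds as $G$ to all orders and has $\widehat g\asymp\widehat G$?
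\item[2.] Theorem \ref{teo:fail} a) holds on a set of $N$ of positive lower density. Can one kernel have fluctuations of order $N^{-\gamma/d}$ for all large $N$?
\item[3.] The kernels in Theorem \ref{teo:fail} b) are not claimed to be admissible, and $\beta_0$ is large. Our construction leaves open the case of admissible kernels comparable to the logarithm.
\end{itemize}

\section{Literature comparison}

The concentration inequalities of \cite{CHM,GZPG,PG} bound a fluctuation by the square root of a regularized energy. They apply to more test functions than Theorem \ref{teo:upper}, whose hypothesis resembles the one used for the lower bounds in \cite{PG}. Estimates with the improved order were obtained by transport for Coulomb gases by Serfaty \cite{Ser}, and for super-Coulombic Riesz gases by Peilen and Serfaty \cite{PS}. Those results reach microscopic scales, but they rely on the form of the kernel and on its derivatives.

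In place of transport, we resample one particle. This idea goes back to Widom's insertion method \cite{Wid} and, at zero temperature, to potential estimates for Fekete points \cite{KM}. The conditional law of one particle is also central in \cite{Lam,PPT,Tho}.

Besides \cite{Joh,LS,BBNY}, CLTs are known for $\beta$-ensembles at intermediate temperatures \cite{DLP} and for square-integrable Riesz kernels at fixed $\theta$ \cite{DGR}. The CLTs of \cite{Ser,PS} for non-logarithmic kernels assume the absence of phase transitions, and it is suggested in \cite{PS} that a transition could destroy the CLT. Theorem \ref{teo:fail} proves such a breakdown for nearby kernels.

Freezing driven by attractive Fourier modes appears in the mean-field theory of Kirkwood and Monroe \cite{KMo}. In our examples all the nonzero modes of the kernel remain repulsive. Theorem \ref{teo:all} is similar in spirit to Israel's construction of prescribed coexisting phases in large spaces of lattice interactions \cite{Isr}, and to Doeblin's universal laws \cite{Doe}. We do not use these results. We know of no earlier description of the possible fluctuation limits for positive definite interactions.

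\section{Preliminaries}

Write $\ent[\nu|\pi]\ge0$ for relative entropy. Let $\pi$ be a probability measure, let $h$ be bounded below and finite $\pi$-a.e., and let $\nu_*\propto e^{-h}\pi$. The Gibbs variational principle gives, for every probability measure $\nu$,
\begin{equation}\label{eq:gibbs}
\int h\dd\nu_*\le-\log\int e^{-h}\dd\pi\le\int h\dd\nu+\ent[\nu|\pi].
\end{equation}
For a bounded probability density $\mu$, set $\mathcal E(\mu)=\int g*\mu\dd\mu$ and
\[
\mathrm F_N(X_N,\mu)=\frac1{N^2}\sum_{i\ne j}g(x_i-x_j)-2\int g*\mu\dd\emp+\mathcal E(\mu).
\]

\begin{lemma}\label{lem:energy}
Let $g$ be positive definite.
\begin{itemize}
\item[a)] $0\le\varepsilon_{N+1}\le\varepsilon_N$ and $\varepsilon_2\le N\varepsilon_N$.
\item[b)] If $\mu\le k$ for an integer $k\ge2$, then $\mathrm F_N(X_N,\mu)\ge-k^2\varepsilon_N$ for a.e.\ $X_N$.
\item[c)] If conditions 1 and 2 of Definition \ref{def:adm} hold with $\gamma<d$, then $\varepsilon_N\le CN^{-\gamma/d}$.
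\end{itemize}
\end{lemma}

\begin{proof}
a) Nonnegativity follows from $\int g=0$. Monotonicity follows by averaging over the $N$-point subsets of $N+1$ points. For the last claim, take $\lfloor N/2\rfloor$ independent pairs $(y,y+z)$, with $y$ uniform on $\T$ and $z$ uniform on $\{g\le-\varepsilon_2+\delta\}$. Add an independent uniform point if $N$ is odd. The mean of $\sum_{i\ne j}g(x_i-x_j)$ is at most $2\lfloor N/2\rfloor(\delta-\varepsilon_2)$. Now let $\delta\to0$.

b) Add to $X_N$ another $(k-1)N$ independent points with density $\mu'=(k-\mu)/(k-1)$. We have $(k-1)g*\mu'=-g*\mu$ and $(k-1)^2\mathcal E(\mu')=\mathcal E(\mu)\ge0$. So the mean interaction of the $kN$ points is at most $N^2\mathrm F_N(X_N,\mu)$. For a.e.\ $X_N$ it is at least $-k^2N^2\varepsilon_{kN}\ge-k^2N^2\varepsilon_N$.

c) We use the regularization of \cite{PG}. Let $\widehat{g_t}(m)=\widehat g(m)e^{-t/\widehat g(m)}$ for $m\ne0$, and $\widehat{g_t}(0)=0$. For small $t$,
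\[
g-g_t=\int_0^t(p_g(\cdot,s)-1)\dd s\ge-Ct,\qquad g_t(0)\le C\sum_{m\ne0}|m|^{-\gamma}e^{-t|m|^\gamma/C}\le Ct^{1-d/\gamma}.
\]
Since $\sum_{i,j}g_t(x_i-x_j)\ge0$, we get $\varepsilon_N\le Ct+g_t(0)/(N-1)$. Take $t=N^{-\gamma/d}$.
\end{proof}

We metrize $\mathcal S$ by the bounded invariant distance
\[
\dist(c,c')=\sum_{m\ne0}2^{-|m|}\min\{1,|c_m-c'_m|\}.
\]
The associated Kantorovich distance $\mathbf d$ metrizes convergence in law. We write $W_1$ for the Kantorovich distance between probability measures on $\T$.

For a real mean-zero trigonometric polynomial $p$, let $\mathbf Q_p\in\mathcal I$ be the law of $p(\pm\,\cdot-\xi)$, with the sign and $\xi$ independent and uniform. \emph{Finite mixtures $\sum_jq_j\mathbf Q_{p_j}$ are dense in $\mathcal I$.} Indeed, measures supported on finitely many trigonometric polynomials are dense among all laws on $\mathcal S$, and averaging over the isometries is weakly continuous and fixes every element of $\mathcal I$.

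\section{Proof of the bounds on the Laplace transform}\label{sec:upper}

\begin{proof}[Proof of Theorem \ref{teo:upper}]
\textbf{Step 1:} Tilting.

Let $\mathcal L(r)=(N^2\beta)^{-1}\log\E e^{N^2\beta r\Fl[f]}$, and let $\E_r$ be expectation for the gas with potential $V-rf$. For $|r|\le1$, set $\mu_r=\mu+r\varphi/2$. Then
\begin{equation}\label{eq:deriv}
\mathcal L'(r)-\frac{r\sigma^2}2=\E_r\int f\dd(\emp-\mu_r).
\end{equation}
Let $\pi$ be the probability density proportional to $e^{-\theta(V+2g*\mu)}$. Note that $V-rf+2g*\mu_r=V+2g*\mu$. Hence, in the tilted gas, the conditional law of $x_N$ given the other particles is proportional to $e^{-2\theta h}\pi$, where
\[
h(y)=\frac1N\sum_{j<N}g(y-x_j)-g*\mu_r(y).
\]

\textbf{Step 2:} Resampling one particle.

Let $\nu=\mu_r\pm\varphi/2$. It is a probability density with $\nu\le2\mu$. In the thermal case $\pi=\mu$, and in the other case $\pi\ge1$ $\mu$-a.e. In both cases $\ent[\nu|\pi]\le\log(2\|\mu\|_\infty)$. By \eqref{eq:gibbs},
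\[
\E_rh(x_N)\le\E_r\int h\dd\nu+\frac{\log(2\|\mu\|_\infty)}{2\theta}.
\]
Exchangeability, and the bound $g*\nu\ge-\varepsilon_2\ge-N\varepsilon_N$, give respectively
\begin{align*}
\E_rh(x_N)&=\E_r\mathrm F_N(X_N,\mu_r)+\E_r\int g*\mu_r\dd(\emp-\mu_r),\\
\int h\dd\nu&\le\int g*\nu\dd(\emp-\mu_r)+\varepsilon_N .
\end{align*}
Apply Lemma \ref{lem:energy} b) with $k=\lceil2\|\mu\|_\infty\rceil\le3\|\mu\|_\infty$. Since $g*(\nu-\mu_r)=\pm f/2$,
\[
\pm\frac12\E_r\int f\dd(\emp-\mu_r)\ge-10\|\mu\|_\infty^2\varepsilon_N-\frac{\log(2\|\mu\|_\infty)}{2\theta}\ge-\frac{\eta_N}2 .
\]
Integrating \eqref{eq:deriv} proves \eqref{eq:laplace}.

\textbf{Step 3:} Consequences.

Markov's inequality with $r=\pm2t/\sigma^2$ gives \eqref{eq:tail}. Next, $\sigma^2\le\|g\|_{L^1}\|\varphi\|_{L^2}^2\le2\varepsilon_2\|\mu\|_\infty$, so $\sigma^2/(N\theta)\le\eta_N^2$. Taking $r=\pm1/(N\theta\eta_N)\in[-1,1]$ in \eqref{eq:laplace} gives $\E e^{\pm\Fl[f]/\eta_N}\le e^2$.
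\end{proof}

\section{Proof of the results on limit laws}\label{sec:laws}

In the rest of the paper $V=0$. The proofs use two lemmas, which are established in the appendices.

\subsection{Reduction to a two-scale problem}

Let $K$ be a smooth real function on $\T\times\T$ with $K(-y,-x)=K(y,x)$. For a probability measure $\nu$ on $\T\times\T$, define
\begin{equation}\label{eq:QR}
\mathcal K:=K*\nu,\qquad R(x):=\max_y\mathcal K(y,x),\qquad Q:=\int\mathcal K\dd\nu .
\end{equation}
For a map $\Phi:\T\to\T$, set $Q[\Phi]:=\iint K(\Phi(x)-\Phi(x'),x-x')\dd x\dd x'$.

We consider kernels of the form
\begin{equation}\label{eq:form}
g(x)=G(x)+u(x)-aK(nx,x)+v(x).
\end{equation}
Here $a>0$ and $n\in\mathbf N$. The function $u$ is a real even trigonometric polynomial with $|\widehat u|\le\frac12\widehat G$, and $v$ is continuous and even. To a configuration we attach $\nu=\frac1N\sum_i\delta_{(nx_i,x_i)}$. Thus $aR(x)$ is the depth of the deepest well near $x$.

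Let $\ell=N^{-1/d}$ and $\bar\gamma=\max\{1,\gamma/2\}$. Let $\mathfrak e_N=N^{-\gamma/d}$ if $\gamma<d$, and $\mathfrak e_N=\log N/N$ if $\gamma=d$. Let $\deg u$ be the largest length of a frequency of $u$, with $\deg0=0$.

\begin{lemma}[Two-scale reduction]\label{lem:twoscale}
Suppose $|K|+|\nabla_xK|\le M$ and $|\nabla_yK|\le\Lambda$, where $M,\Lambda\ge1$. Let $\Phi$ be constant on each cube of the grid of mesh $1/L$, where $L\le M$. Set
\begin{equation}\label{eq:omega}
\omega:=\max\Big\{a,\ \frac{\mathfrak e_N}a,\ \ell\deg u,\ \frac{\|v\|_\infty}a,\ \frac1{n\ell^{\bar\gamma}},\ \frac{\log(n\ell\Lambda)}{\theta a}\Big\},
\end{equation}
and define $\Xi\in\mathcal S$ by $\Xi_m=a^{-1}(\widehat G(m)+\widehat u(m))\,\widehat{\emp}(m)$. Then, for the kernel \eqref{eq:form},
\[
\E W_1(\emp,1)=o(1),\qquad \E Q\ge Q[\Phi]-o(1),\qquad \E\dist(\Xi,\widehat R)=o(1).
\]
Here $o(1)$ tends to zero as $\omega\to0$, at a rate depending only on $d,\gamma,M$.
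\end{lemma}

See Section \ref{sec:A} for the proof.

\subsection{The perturbation}

Fix real mean-zero trigonometric polynomials $p_1,\dots,p_J$. In this subsection, $C$ depends only on them, $d$ and $\gamma$. Let $\lambda$ be a large integer, $L=\lambda^2$, and $Z=L^{-1}\mathbf Z^d/\mathbf Z^d$. Choose points $s_{j,z}\in\T$, for $j\le J$ and $z\in Z$, that satisfy no nontrivial integer relation. Then choose $r_0>0$ such that
\begin{equation}\label{eq:indep}
\Big|\sum c_{j,z}s_{j,z}\Big|>6r_0\quad\text{for all integers $c_{j,z}$ with }0<\sum|c_{j,z}|\le6 .
\end{equation}
Let $\phi(x)=3+\frac1d\sum_{i=1}^d\cos(2\pi e_i\cdot x)$. For $b\in[-1,0]^J$ and an even function $B$ on $\T$, define
\begin{equation}\label{eq:K}
\begin{split}
k_{j,z,z'}(x)&=\lambda\phi(x-z+z')+p_j(z)+p_j(z')+b_j,\\
K_B(y,x)&=\sum_{j=1}^J\sum_{z\ne z'}B(y-s_{j,z}+s_{j,z'})\,k_{j,z,z'}(x).
\end{split}
\end{equation}
Exchanging $z$ and $z'$ shows that $K_B$ is even.

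Informally, a particle whose fast variable $y$ is near $s_{j,z}$ carries the label $(j,z)$. The term $\lambda\phi$ makes $z$ follow the position of the particle, and $p_j(z)$ then modulates the depth of its well.

For $K=K_B$, we add to \eqref{eq:QR} the notation
\[
b^*=\max_jb_j,\qquad \Delta=4\lambda+b^*-Q,\qquad Q_j=\partial Q/\partial b_j .
\]

\begin{lemma}[Rigidity of patterns]\label{lem:pattern}
Let $\lambda\ge C$. Let $B$ be smooth, even and supported in $\{|y|\le r_0\}$, with $0\le B\le1=B(0)$, and take $K=K_B$.
\begin{itemize}
\item[a)] Some $\Phi$, constant on the cubes of mesh $1/L$, satisfies $Q[\Phi]\ge4\lambda+b^*-C/\lambda$.
\item[b)] For every $\nu$ we have $\Delta\ge-C$, $Q_j\ge0$ and $\sum_jQ_j\le1$.
\item[c)] Suppose $\Delta\le1$ and the $x$-marginal $\bar\nu$ of $\nu$ satisfies $W_1(\bar\nu,1)\le\lambda^{-2}$. Then there are $j$, $\xi$ and a sign such that
\begin{gather*}
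Q_j\ge1-C/\lambda,\qquad 0\le b^*-b_j\le\Delta+C\lambda^{-1/2},\\
\|R-4\lambda-b_j-p_j(\pm\,\cdot-\xi)\|_{L^1}\le C(\Delta_++\lambda^{-1/2}).
\end{gather*}
\end{itemize}
\end{lemma}

See Section \ref{sec:B} for the proof.

The lemma is uniform in $B$, so we may choose $B$ with very small Fourier coefficients. Fix a smooth radial $\chi$ on $\mathbf R^d$, supported in the unit ball, with $0\le\chi\le1=\chi(0)$. For an integer $I\ge2$, set
\[
B_I(y)=\frac1I\sum_{i=I+1}^{2I}\chi(2^iy),\qquad \tau_I=\frac{2^{-I(d-\gamma)}}I .
\]
The $i$-th bump has Fourier coefficients $2^{-id}\widehat\chi(2^{-i}k)$. Since $\widehat\chi$ decays rapidly, $\sum_i|2^{-i}k|^\gamma|\widehat\chi(2^{-i}k)|\le C$ for all $k$. Therefore
\[
|\widehat{B_I}(k)|\le C\tau_I|k|^{-\gamma},\qquad\sum_k|\widehat{B_I}(k)|\le C.
\]
Let $\widetilde B_I$ be the part of $B_I$ with frequencies $0<|k|\le16^I$. Then $\|B_I-\widetilde B_I\|_\infty\le C2^{-I}$.

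Our perturbation is
\begin{equation}\label{eq:w}
w_{a,n,I}(x):=-aK_{\widetilde B_I}(nx,x),\qquad n\ge3 .
\end{equation}
Its frequencies lie among the distinct vectors $nk+l$ with $0<|k|\le16^I$ and $|l|\le1$. In particular, their lengths lie in $[n/2,\,2n16^I]$. Consequently there is $M\ge L$, depending only on $d,\gamma,\lambda$ and the $p_j$, such that
\begin{equation}\label{eq:wbounds}
\sum_m|\widehat{w_{a,n,I}}(m)|\le Ma,\qquad|\widehat{w_{a,n,I}}(m)|\le Man^\gamma\tau_I|m|^{-\gamma},
\end{equation}
and such that $K_{\widetilde B_I}$ satisfies the hypotheses of Lemma \ref{lem:twoscale} with $\Lambda=M16^I$. We use this $\Lambda$ in \eqref{eq:omega}.

\begin{proposition}\label{prop:main}
Let $p_1,\dots,p_J$ be as above, let $(q_j)$ be a probability vector, and let $\delta>0$. There are $\lambda$, $I_0$ and $\omega_0\in(0,\frac14)$ with the following property. Whenever $I\ge I_0$ and $\omega\le\omega_0$, there is $b\in[-1,0]^J$ such that, for $g=G+u+w_{a,n,I}+v$,
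\[
\mathbf d\Big(\mathrm{Law}(\Xi),\sum_jq_j\mathbf Q_{p_j}\Big)\le\delta .
\]
If $J=1$, one may take $b=0$.
\end{proposition}

\begin{proof}
\textbf{Step 1:} The gas selects a pattern.

Fix a large $\lambda$, and let $Q,R,Q_j,\Delta$ refer to $K_{B_I}$. Replacing $B_I$ by $\widetilde B_I$ changes these quantities, and $Q[\Phi]$, by $O_\lambda(2^{-I})$ uniformly. By Lemmas \ref{lem:twoscale} and \ref{lem:pattern} a), we can choose $I_0$, with $2^{-I_0}\le r_0$, and $\omega_0$ such that for every $b$,
\[
\E\Delta\le C/\lambda,\qquad\PP\big(W_1(\emp,1)>\lambda^{-2}\big)\le1/\lambda,\qquad\E\dist(\Xi,\widehat R)\le1/\lambda .
\]
By Lemma \ref{lem:pattern}, $\Delta\ge-C$ always, and $\Delta\ge-C\lambda^{-1/2}$ when $W_1(\emp,1)\le\lambda^{-2}$. Thus $\E\Delta_+\le C\lambda^{-1/2}$, and the event
\[
\Omega=\{W_1(\emp,1)\le\lambda^{-2},\ \Delta\le\lambda^{-1/4}\}
\]
has probability at least $1-C\lambda^{-1/4}$. It is the disjoint union of the events $\Omega_j=\Omega\cap\{Q_j>\frac12\}$. Let $\pi_j=\PP(\Omega_j)$.

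On $\Omega_j$, the sequence $\widehat R$ is within $C\lambda^{-1/4}$ of the orbit of $p_j$. The law of $\Xi$ is invariant, so in computing $\mathbf d$ we may replace each Lipschitz test function by its average over the isometries. This average is constant on orbits. Hence
\begin{equation}\label{eq:close}
\mathbf d\Big(\mathrm{Law}(\Xi),\sum_jq_j\mathbf Q_{p_j}\Big)\le C\lambda^{-1/4}+C\sum_j|\pi_j-q_j| .
\end{equation}
This settles the case $J=1$.

\textbf{Step 2:} Tuning to coexistence.

Choose $b$ to minimize on $[-1,0]^J$ the smooth function
\[
\mathcal F(b)=\frac{\log Z_{N,\beta}}{N^2\beta a}-\sum_jq_jb_j .
\]
Since $N\to\infty$ as $\omega\to0$, after increasing $I_0$ and decreasing $\omega_0$ we have
\[
\partial_j\mathcal F=\E Q_j-q_j+O_\lambda(2^{-I}+1/N)=\pi_j-q_j+O(\lambda^{-1/4}).
\]
If $b^*<0$, then $\partial_j\mathcal F\ge0$ for all $j$, so $\pi_j\ge q_j-C\lambda^{-1/4}$ for all $j$.

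If $b^*=0$, then $\pi_j\le q_j+C\lambda^{-1/4}$ for all $j$. Indeed, $\partial_j\mathcal F\le0$ when $b_j>-1$, and $\Omega_j$ is empty when $b_j=-1$, by Lemma \ref{lem:pattern} c).

Since $\sum_j\pi_j=1-O(\lambda^{-1/4})$, in both cases $\sum_j|\pi_j-q_j|\le C\lambda^{-1/4}$. We conclude by taking $\lambda$ large in \eqref{eq:close}.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{teo:all}]
Let $\mathbf L_N(w)$ be the law of $(\emp-1)/a_N$ for the kernel $G+w$. It belongs to the closed set $\mathcal I$, and so does every subsequential limit.

For a finite mixture $\mathbf Q=\sum_jq_j\mathbf Q_{\varphi_j}$ and $k\ge2$, let
\[
\mathcal O(\mathbf Q,k)=\{w\in\mathcal W:\ \mathbf d(\mathbf L_N(w),\mathbf Q)<1/k\text{ for some }N\ge k\}.
\]
This set is open, because $\mathbf L_N$ is continuous for the uniform norm. It suffices to show that it is dense. Indeed, Baire's theorem then applies to the intersection over $k$ and over a countable dense family of mixtures, and the set of subsequential limits of a sequence is closed.

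Trigonometric polynomials are dense in $\mathcal W$. Fix one, $u$, and fix $\epsilon\in(0,\frac12)$. Set $p_j=(G+u)*\varphi_j$. Division by $\widehat G+\widehat u$ is a continuous map of $\mathcal S$ that sends $\mathbf Q_{p_j}$ to $\mathbf Q_{\varphi_j}$. So for some $\delta>0$, the conclusion of Proposition \ref{prop:main} with $a=a_N$ and $v=0$ implies $\mathbf d(\mathbf L_N(u+w_{a,n,I}),\mathbf Q)<1/k$.

Let $\lambda,I_0,\omega_0,M$ correspond to this $\delta$. For large $N$, take
\[
a=a_N,\qquad n=\lceil\ell^{-\bar\gamma}/\omega_0\rceil,\qquad I=\min\{I'\ge I_0:\ Man^\gamma\tau_{I'}\le\epsilon\}.
\]
In case a), $I=O(\log N)$, so $\log(n\ell\Lambda)=O(\log N)=o(\theta a)$. In case b), $n\ell=O(1)$ and $I=O(Na)$, so $\log(n\ell\Lambda)=O(Na)=o(\theta a)$. In both cases $\omega\le\omega_0$ for large $N$, and the proposition provides $b$.

By \eqref{eq:wbounds}, $\|w_{a,n,I}\|\le Ma_N+\epsilon$. For large $N$ the frequencies of $w_{a,n,I}$ avoid those of $u$, so $u+w_{a,n,I}\in\mathcal W$. Thus $\mathcal O(\mathbf Q,k)$ contains a point within $2\epsilon$ of $u$.
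\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:fail}]
Use Proposition \ref{prop:main} with $J=1$, $b=0$ and $p_1=2f$. Under $\mathbf Q_{p_1}$, the variable $\operatorname{Re}c_{e_1}$ has the arcsine law. If $\widehat u(e_1)=0$, then $\operatorname{Re}\Xi_{e_1}=\Fl[f]/a$. Choose $\delta$ so small that the proposition gives L\'evy distance at most $\epsilon$ between these two laws. This fixes $I_0,\omega_0,M$.

\textbf{Step 1:} The kernel in case a).

For integers $I\ge I_0$ and $T$ to be chosen, set
\[
A=\frac\epsilon{M\tau_I},\qquad w_k=w_{AT^{-k\gamma},\,T^k,\,I},\qquad w=\sum_{k\ge1}w_k .
\]
By \eqref{eq:wbounds}, $|\widehat{w_k}(m)|\le\epsilon|m|^{-\gamma}$. If $T>4\cdot16^I$, the frequency sets of the $w_k$ are disjoint and avoid $e_1$.

Let $\mathcal N_k$ be the set of $N$ with $1\le\omega_0T^k\ell\le2$. For $N\in\mathcal N_k$, write $G+w$ in the form \eqref{eq:form} with
\[
n=T^k,\qquad a=a_N:=AT^{-k\gamma},\qquad u=\sum_{i<k}w_i,\qquad v=\sum_{i>k}w_i .
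\]
Then $a_N\asymp N^{-\gamma/d}$. Since $\bar\gamma=1$ and $\theta\ge\Gamma\ell^{-\gamma}$, we have $1/(n\ell^{\bar\gamma})\le\omega_0$ and
\begin{align*}
\frac{\mathfrak e_N}a&\le\frac{(2/\omega_0)^\gamma}A,&
\frac{\log(n\ell\Lambda)}{\theta a}&\le\frac{(2/\omega_0)^\gamma\log(2M16^I/\omega_0)}{\Gamma A},\\
\ell\deg u&\le\frac{4\cdot16^I}{\omega_0T},&
\frac{\|v\|_\infty}a&\le\frac M{T^\gamma-1}.
\end{align*}
Because $\gamma<d$, $A$ grows exponentially in $I$. Fix $I$ so that both bounds in the first line are at most $\omega_0$. Then fix $T$ so that the same holds in the second line. Finally fix $k_0$ with $AT^{-k_0\gamma}\le\omega_0$.

Now $\omega\le\omega_0$ for every $N\in\mathcal N:=\bigcup_{k\ge k_0}\mathcal N_k$, and the proposition applies. Since $\mathcal N_k$ consists of the integers in $[(\omega_0T^k/2)^d,(\omega_0T^k)^d]$, the set $\mathcal N$ has positive lower density.

\textbf{Step 2:} Admissibility.

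Condition 1 is clear. The support of $\widehat w$ has a bounded number of points in each dyadic annulus. This gives $\sum|m|^\alpha|\widehat w(m)|<\infty$ for $\alpha<\gamma$. It also gives, uniformly in $x$ and $t$,
\[
|p_g(x,t)-p_G(x,t)|\le\sum_{m:\,\widehat w(m)\ne0}t|m|^\gamma e^{-2t|m|^\gamma/3}\le C .
\]
For $\gamma\le2$, $p_G(\cdot,t)$ is the periodization of a stable density, so it is nonnegative. This proves condition 2. If $\gamma>1$, then $w\in C^1$, and condition 3 holds for $g$ with $s=d-\gamma$ because it holds for $G$.

\textbf{Step 3:} Case b).

For large $N$, let $n=\lceil1/(\omega_0\ell)\rceil$, $I=\lceil Ma_Nn^d/\epsilon\rceil$ and $w^{(N)}=w_{a_N,n,I}$. Then $I\ge I_0$, and the coefficients of $w^{(N)}$ are at most $\epsilon|m|^{-d}$. Moreover $\log(n\ell\Lambda)\le C_\epsilon Na_N$, so the last term in \eqref{eq:omega} is at most $\omega_0$ when $\beta\ge\beta_0:=C_\epsilon/\omega_0$.

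Choose large integers $N_1<N_2<\cdots$ inductively, so that
\[
a_{N_{k+1}}\le\frac{\omega_0a_{N_k}}{2M},\qquad \deg\sum_{i\le k}w^{(N_i)}\le\omega_0N_{k+1}^{1/d}.
\]
The frequency sets of the $w^{(N_k)}$ are then disjoint and avoid $e_1$. Let $w=\sum_kw^{(N_k)}$ and $\mathcal N=\{N_k\}$. For $N=N_k$, take $u$ and $v$ to be the sums of the earlier and later terms. Then $\omega\le\omega_0$, and the proposition applies.
\end{proof}

\section{Appendix A: Two-scale reduction}\label{sec:A}

\begin{proof}[Proof of Lemma \ref{lem:twoscale}]
Constants depend only on $d,\gamma,M$, and $\omega$ is small. By \eqref{eq:omega}, $1/N\le\ell^\gamma\le\mathfrak e_N=o(a)$ and $1/n\le\omega\ell$.

\textbf{Step 1:} Splitting the kernel.

Let $H_s(x)=(\pi/s)^{d/2}\sum_{k\in\mathbf Z^d}e^{-\pi^2|x-k|^2/s}$, so that $\widehat{H_s}(m)=e^{-s|m|^2}$. Let $c_\gamma^{-1}=\int_0^\infty s^{\gamma/2-1}e^{-s}\dd s$, and set
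\[
g_0=c_\gamma\int_0^{\ell^2}s^{\gamma/2-1}H_s\dd s,\qquad
\Psi=2^dc_\gamma\int_0^{\ell^2}s^{\gamma/2-1}H_{4s}\dd s .
\]
Both functions are nonnegative and have integral at most $C\ell^\gamma$. The formula for $H_s$ gives
\begin{equation}\label{eq:near}
g_0(y)\le\Psi(x)\ \text{ if }|y-x|\le\tfrac12|x|,\qquad
g_0(x)\le C\ell^{\gamma-d}e^{-|x|/\ell}\ \text{ if }|x|\ge\tfrac14\ell .
\end{equation}

Let $g_1=G+u-g_0+\int g_0$. It has mean zero, and for $m\ne0$,
\[
\widehat{g_1}(m)=c_\gamma|m|^{-\gamma}\int_{\ell^2|m|^2}^\infty s^{\gamma/2-1}e^{-s}\dd s+\widehat u(m).
\]
Since $\ell\deg u\le\omega$, it follows that
\begin{equation}\label{eq:far}
0\le\widehat{g_1}(m)\le C|m|^{-\gamma}e^{-\ell^2|m|^2/2},\qquad\|g_1\|_\infty\le CN\mathfrak e_N .
\end{equation}
For each fixed $m\ne0$ we also have
\begin{equation}\label{eq:fixed}
\widehat{g_1}(m)=(1+o(1))(\widehat G(m)+\widehat u(m))\ge\tfrac14|m|^{-\gamma}.
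\end{equation}
For a signed measure $\mu$, write $\mathcal E_1(\mu)=\sum_m\widehat{g_1}(m)|\widehat\mu(m)|^2$. Let $F=N^{-2}\mathcal H_N$. Dropping $g_0\ge0$ and restoring the diagonal terms of $g_1$ and $K$, we obtain
\begin{equation}\label{eq:lowerF}
F\ge\mathcal E_1(\emp)-aQ-o(a).
\end{equation}

We also need to control the oscillation of $\psi=g_1*\mu$. Let $\psi^*(x)$ be the supremum of $|\nabla\psi|$ on the ball of radius $2\sqrt d\,\ell$ around $x$. Sobolev's inequality on these balls, integrated in $x$, and \eqref{eq:far} give
\[
\|\psi^*\|_{L^2}^2\le C\sum_m|m|^2(1+\ell|m|)^{2d}\,\widehat{g_1}(m)^2|\widehat\mu(m)|^2\le C\ell^{\gamma-2\bar\gamma}\mathcal E_1(\mu).
\]
Hence
\begin{equation}\label{eq:osc}
n^{-1}\|\psi^*\|_{L^1}\le C\ell^{\gamma/2}\mathcal E_1(\mu)^{1/2}.
\end{equation}

\textbf{Step 2:} A trial state.

Divide $\T$ into cubic \emph{cells} of side $1/n$. Let $\rho=\omega/\Lambda$, and define the \emph{well}
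\[
\mathsf W(x,y)=\{z\text{ in the cell of }x:\ |nz-y|\le\rho\}.
\]
It occupies a fraction $c_d\rho^d$ of its cell. Since $1/\omega\le n\ell$, \eqref{eq:omega} gives
\begin{equation}\label{eq:entsmall}
\theta^{-1}\log(Cn\ell/\rho)=o(a).
\end{equation}

Let $P=\lceil N^{1/d}\rceil$, and let $\mathcal T$ be the grid $P^{-1}\mathbf Z^d/\mathbf Z^d$. For each $t\in\mathcal T$, choose $z_t$ uniformly in $\mathsf W(t,\Phi(t))$, independently. Assign the particles to the points $z_t$ by a uniformly random injection. The resulting law has density at most $(c_d\rho^dn^{-d})^{-N}/N!\le(Cn\ell/\rho)^{dN}$. Given the $z_t$, the mean of $F$ is
\[
\frac{N-1}N\,\frac1{P^d(P^d-1)}\sum_{t\ne t'}g(z_t-z_{t'}).
\]
We bound the contribution of each part of $g$.

Since $|z_t-z_{t'}|\ge|t-t'|/2\ge\ell/4$, the contribution of $g_0$ is at most $C\ell^\gamma$, by \eqref{eq:near}. Those of $v$ and of the constant $\int g_0$ are $o(a)$.

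For $g_1$, let $\mu=P^{-d}\sum_t\delta_{z_t}$ and $\mu_0=P^{-d}\sum_t\delta_t$. The contribution is at most $2\mathcal E_1(\mu)$. We have $\mathcal E_1(\mu_0)=\sum_{m\in P\mathbf Z^d}\widehat{g_1}(m)\le C\ell^\gamma$. With $\psi=g_1*(\mu-\mu_0)$,
\[
\mathcal E_1(\mu-\mu_0)=P^{-d}\sum_t(\psi(z_t)-\psi(t))\le\frac{\sqrt d}n\|\psi^*\|_{L^1}.
\]
By \eqref{eq:osc}, $\mathcal E_1(\mu-\mu_0)\le C\ell^\gamma$, and therefore $\mathcal E_1(\mu)\le C\ell^\gamma$.

Finally, $K(nz_t-nz_{t'},z_t-z_{t'})=K(\Phi(t)-\Phi(t'),t-t')+o(1)$. The average of these values is $Q[\Phi]+o(1)$. Indeed, the integrand defining $Q[\Phi]$ is bounded and Lipschitz on each product of two cubes of side $1/L$, with constants depending only on $M$.

Now apply \eqref{eq:gibbs} on $(\T)^N$, with $h=N\theta F$ and $\pi$ the Lebesgue measure. By \eqref{eq:entsmall}, $\E F\le-aQ[\Phi]+o(a)$. Together with \eqref{eq:lowerF} and $|Q|\le M$, this yields
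\begin{equation}\label{eq:apriori}
\E Q\ge Q[\Phi]-o(1),\qquad\E\mathcal E_1(\emp)\le Ca .
\end{equation}
By \eqref{eq:fixed}, $\E|\widehat{\emp}(m)|^2=o(1)$ for each $m\ne0$. Thus $\E W_1(\emp,1)=o(1)$, and the first two claims are proved.

\textbf{Step 3:} Inserting a particle in the deepest well.

Set
\[
U(z)=\frac1N\sum_{j<N}g(z-x_j),\qquad\kappa=-\frac1{2\theta}\log\int e^{-2\theta U}.
\]
The conditional density of $x_N$ is $e^{2\theta(\kappa-U)}$. By \eqref{eq:gibbs}, exchangeability and \eqref{eq:lowerF},
\begin{equation}\label{eq:kappa}
\E\kappa\ge\E U(x_N)=\E F\ge-a\E Q-o(a).
\end{equation}
From now on $\psi=g_1*\emp$. We claim that $Y:=\psi-aR-\kappa$ satisfies
\begin{equation}\label{eq:claim}
\E\int Y_-=o(a).
\end{equation}

Fix a configuration. By \eqref{eq:far}, for all $z$,
\begin{equation}\label{eq:U}
U(z)\le\psi(z)+g_0*\emp(z)-a\mathcal K(nz,z)+o(a).
\end{equation}
In each cell, with center $x_0$, choose $y$ maximizing $\mathcal K(\cdot,x_0)$. On that cell, let $\overline U$ be the average of $U$ over $\mathsf W(x_0,y)$. For $z$ in this well and $x$ in the cell, $\mathcal K(nz,z)\ge R(x)-o(1)$.

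Jensen's inequality on each well gives $\int e^{2\theta(\kappa-\overline U)}\le C\rho^{-d}$. A second application, together with \eqref{eq:entsmall}, gives
\begin{equation}\label{eq:jensen}
\int(\kappa-\overline U)_+\le\frac{\log(1+C\rho^{-d})}{2\theta}=o(a),\qquad
\int(\kappa-U)_+\le\frac{\log2}{2\theta}=o(a).
\end{equation}

Call $x$ \emph{free} if $|x-x_j|\ge2\sqrt d/n$ for all $j$. For a free $x$, average \eqref{eq:U} over the chosen well in its cell and use \eqref{eq:near}. We get
\[
-Y(x)\le(\kappa-\overline U(x))_++\frac{\sqrt d}n\psi^*(x)+\Psi*\emp(x)+o(a).
\]
The points that are not free have total measure at most $CN/n^d=o(1)$. For them, \eqref{eq:U} with $z=x$ gives
\[
-Y(x)\le(\kappa-U(x))_++g_0*\emp(x)+Ca .
\]
Integrate these two bounds over their respective sets. By \eqref{eq:osc}, \eqref{eq:apriori} and \eqref{eq:jensen},
\[
\E\int Y_-\le C\ell^{\gamma/2}a^{1/2}+C\ell^\gamma+o(a)=o(a),
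\]
which is \eqref{eq:claim}.

\textbf{Step 4:} From a one-sided to a two-sided bound.

The function $R$ is $M$-Lipschitz, so
\[
Q\le\int R\dd\emp\le\int R+MW_1(\emp,1).
\]
Since $\int\psi=0$, \eqref{eq:kappa} gives
\[
\E\int Y\le a\,\E\Big(Q-\int R\Big)+o(a)\le o(a).
\]
With \eqref{eq:claim}, we conclude that $\E\|Y\|_{L^1}=o(a)$. In particular, for every $m\ne0$,
\[
\E\big|a^{-1}\widehat{g_1}(m)\widehat{\emp}(m)-\widehat R(m)\big|=o(1).
\]
By \eqref{eq:fixed} and $|\widehat R(m)|\le M$, this implies $\E|\Xi_m-\widehat R(m)|=o(1)$ for each fixed $m$. Summing with the weights in $\dist$ proves the last claim.
\end{proof}

\section{Appendix B: Rigidity of patterns}\label{sec:B}

\begin{proof}[Proof of Lemma \ref{lem:pattern}]
Call the differences $s_{j,z}-s_{j,z'}$ with $z\ne z'$ \emph{roots}. Call $y$ and $y'$ \emph{linked} if $y-y'$ is within $r_0$ of a root. By \eqref{eq:indep}, a signed sum of at most six of the points $s_{j,z}$ that lies within $6r_0$ of zero must cancel formally. We use this repeatedly. For $S\subset\T$, the mass of $S$ means $\nu(S\times\T)$.

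\textbf{Step 1:} Items a) and b).

At most one term of $K_B(y,x)$ is nonzero at each $y$, and
\begin{equation}\label{eq:kbounds}
\lambda\le k_{j,z,z'}\le4\lambda+C .
\end{equation}
This proves b).

For a), choose $j$ with $b_j=b^*$, and let $\Phi(x)=s_{j,z}$ for $x\in z+[0,1/L)^d$. Pairs of points in the same cube have measure $L^{-d}\le\lambda^{-2}$. For the other pairs, the integrand of $Q[\Phi]$ is $4\lambda+p_j(x)+p_j(x')+b^*+O(1/\lambda)$. Since $\int p_j=0$, a) follows.

\textbf{Step 2:} Most of the mass lies in one pattern.

Assume the hypotheses of c). Then $Q\ge4\lambda-2$. By \eqref{eq:kbounds}, unlinked pairs have $\nu\otimes\nu$-measure at most $C/\lambda$. By Markov's inequality, there are linked points $y_1,y_2$, each of which is linked to all but $C/\lambda$ of the mass. Suppose $y_1-y_2$ is within $r_0$ of $s_{j,\alpha}-s_{j,\alpha'}$, and abbreviate $s_z=s_{j,z}$.

If $y$ is linked to both $y_1$ and $y_2$, then the root near $y-y_1$, added to $s_\alpha-s_{\alpha'}$, is formally a root. This requires exactly one cancellation. So $y$ belongs to one of the sets
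\[
S_+=\bigcup_{z\ne\alpha,\alpha'}\{|y-y_1+s_\alpha-s_z|\le r_0\},\qquad
S_-=\bigcup_{z\ne\alpha,\alpha'}\{|y-y_1-s_{\alpha'}+s_z|\le r_0\}.
\]
No point of $S_+$ is linked to a point of $S_-$, since $s_z+s_{z'}-s_\alpha-s_{\alpha'}$ is not a root when $z,z'\notin\{\alpha,\alpha'\}$. The masses of $S_+$ and $S_-$ therefore have sum at least $1-C/\lambda$ and product at most $C/\lambda$. Hence one of them has mass at least $1-C/\lambda$.

Reflecting $\nu$ through $(y,x)\mapsto(-y,-x)$ preserves $Q$ and the $Q_i$, and reflects $R$. Translating $\nu$ in $y$ changes none of them. So we may assume that
\[
S_1:=\bigcup_{z\in Z}\{|y-s_z|\le r_0\}\quad\text{has mass at least }1-C/\lambda .
\]
Let $S_2=\bigcup_{z\in Z}\{|y-s_z|\le2r_0\}$, and let $\nu_{\rm out}\le C/\lambda$ be the mass of its complement. The balls forming $S_2$ are disjoint. Two points in the same ball are unlinked, so each ball has mass at most $C\lambda^{-1/2}$.

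\textbf{Step 3:} Points outside the pattern.

Let $y\notin S_2$ be linked to a point within $r_0$ of $s_z$. Then $y$ is within $2r_0$ of some $s_z+s_{i,\zeta}-s_{i,\zeta'}$ with $\zeta\ne\zeta'$. There is no cancellation in this expression, because $y\notin S_2$. By \eqref{eq:indep}, the expression is formally determined by $y$, so there are at most two possible values of $z$. Thus $y$ is linked to a mass of at most $C\lambda^{-1/2}$, and
\begin{equation}\label{eq:outside}
\mathcal K(y,x)\le C\lambda^{1/2}\qquad\text{for all }y\notin S_2,\ x\in\T .
\end{equation}

\textbf{Step 4:} Labels follow positions.

Define $z(y)$ as the index of the ball containing $y$ if $y\in S_2$, and as $0$ otherwise. Two points $y,y'\in S_2$ can only be linked through $s_{z(y)}-s_{z(y')}$. Hence
\begin{equation}\label{eq:inside}
K(y-y',x-x')\le k_{j,z(y),z(y')}(x-x')\qquad\text{for }y,y'\in S_2 ,
\end{equation}
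and $\sum_{i\ne j}Q_i\le2\nu_{\rm out}$. As $Q\le(4\lambda+C)\sum_iQ_i$, we obtain $Q_j\ge1-C/\lambda$.

Define $\varrho_i\in[0,1]$ and $\xi\in\T$ by
\[
\int e^{2\pi\mathrm i\,e_i\cdot(x-z(y))}\dd\nu=\varrho_i\,e^{2\pi\mathrm i\,e_i\cdot\xi},\qquad i=1,\dots,d,
\]
and set $\bar p=\int p_j(z(y))\dd\nu$. By \eqref{eq:outside}, pairs with a point outside $S_2$ contribute at most $C\lambda^{1/2}\nu_{\rm out}$ to $Q$. By \eqref{eq:kbounds}, they contribute at least $\lambda\nu_{\rm out}$ to the integral of $k_{j,z(y),z(y')}(x-x')$ against $\nu\otimes\nu$. So \eqref{eq:inside} gives
\begin{equation}\label{eq:Qupper}
Q\le\lambda\Big(3+\frac1d\sum_i\varrho_i^2\Big)+2\bar p+b_j-\frac\lambda2\nu_{\rm out}.
\end{equation}
Since $Q\ge4\lambda-2$, this forces $1-\varrho_i\le C/\lambda$, and therefore $\int|x-z(y)-\xi|^2\dd\nu\le C/\lambda$. It follows that
\[
|\bar p|\le\Big|\int p_j(x-\xi)\dd\bar\nu\Big|+C\lambda^{-1/2}\le C\lambda^{-1/2}.
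\]
Returning to \eqref{eq:Qupper},
\begin{equation}\label{eq:out}
b^*-b_j+\frac\lambda2\nu_{\rm out}\le\Delta+C\lambda^{-1/2}.
\end{equation}

\textbf{Step 5:} The depth profile.

Let $y\in S_2$ and $z=z(y)$. By \eqref{eq:kbounds}, \eqref{eq:inside} and $\varrho_i\ge\frac12$,
\begin{align*}
\mathcal K(y,x)&\le\lambda\Big(3+\frac1d\sum_i\varrho_i\cos\big(2\pi e_i\cdot(x-z-\xi)\big)\Big)+p_j(z)+\bar p+b_j+C\lambda\nu_{\rm out}\\
&\le4\lambda+b_j+p_j(x-\xi)+C|x-z-\xi|-c\lambda|x-z-\xi|^2+\bar p+C\lambda\nu_{\rm out}.
\end{align*}
The two terms involving $|x-z-\xi|$ add up to at most $C/\lambda$. Using \eqref{eq:out}, and \eqref{eq:outside} for $y\notin S_2$, we find that for every $x$,
\[
R(x)-4\lambda-b_j-p_j(x-\xi)\le C(\Delta_++\lambda^{-1/2}).
\]
On the other hand, $R$ is $C\lambda$-Lipschitz, so
\[
\int R\ge\int R\dd\bar\nu-\frac C\lambda\ge Q-\frac C\lambda\ge4\lambda+b_j-\Delta-\frac C\lambda .
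\]
Since $\int p_j=0$, the last two displays give the $L^1$ bound in c).
\end{proof}

\end{document}
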